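# A sharp logarithmic threshold for flipped Krylov regularization in image deblurring with reflective and anti-reflective boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversing the order of the rows makes a blurring matrix symmetric under zero or periodic boundary conditions, but in general not under reflective or anti-reflective ones. We determine how far GMRES and MINRES still regularize in the latter cases. Fix a finitely supported point spread function (PSF), and consider images with $n$ pixels per side, noise level $\delta$, a source condition of order $\nu$, and a mild bound on the pixel values of image and noise. In every dimension, both methods with the discrepancy principle attain the optimal error $O(\delta^{\nu/(\nu+1)})$ as long as $\delta^{-1/(\nu+1)}\le c\log n$.

In two dimensions the logarithm is sharp. For an open and dense set of the normalized nonnegative PSFs that annihilate the Nyquist frequency in one direction, there are noise-free data for which the first $cn$ flipped Krylov spaces contain no vector with error below $c(\log n)^{-\nu}$. This bound also covers reblurring iterations. The obstruction is a curve of edge eigenvalues winding around the origin, which the spectral symbol does not detect. It can make GMRES stall for $cn$ steps on reflective systems with bounded condition number and spectral symbol arbitrarily close to $\pm1$.

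**Keywords:** iterative regularization, GMRES, MINRES, Toeplitz plus Hankel operators, boundary conditions. **MSC:** 65F10, 65F22, 47B35, 94A08.

## 1. Introduction

A real multilevel Toeplitz matrix $T_n(f)$ becomes symmetric when multiplied by the backward identity $Y_n$. Pestana and Wathen [22] used this fact to apply MINRES to nonsymmetric systems, and the flipped sequence is known to be distributed as $\pm|f|$ in the eigenvalue sense [11, 20].

Donatelli, Ferrari and Gazzola [5] brought flipping to image deblurring. There one prefers reflective [21] or anti-reflective [23] boundary conditions (BCs), for which the flipped matrix is in general not symmetric. Ferrari, Furci and Serra-Capizzano [12] proved that its spectral symbol is still $\pm|f|$. In their experiments flipped GMRES regularizes well, the discrepancy principle stops it near the best iterate, and MINRES produces the same error curves.

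A distribution result leaves a vanishing fraction of the spectrum uncontrolled, so it gives no bound on the restoration error. The classical regularization theory does not apply either. It covers CGLS [10], minimal residual methods for semidefinite problems, and MR-II for symmetric indefinite ones [16]; see [17, 19] for MINRES. The result for GMRES in [3] requires termination on exact data and gives no rate uniform in the matrix size. The same difficulty affects reblurring [6, 7], where the transpose is replaced by the matrix of the rotated PSF. Its lack of a theoretical basis is pointed out in [5].

We address these questions for a fixed, finitely supported PSF and growing $n$, in exact arithmetic. The error bounds concern the images and noise of Definition 1, which imposes a source condition and a bound on the pixel values.

- For every PSF and every dimension, flipped GMRES and MINRES with the discrepancy principle have the optimal order of accuracy if $\delta^{-1/(\nu+1)}\le c\log n$. In this range their iterates differ by at most $n^{-1/8}$ (Theorem 1).
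- In two dimensions we identify an obstruction, which we call an *edge loop*. It is compatible with every smooth positive modulus $|f|$. It occurs on an open and dense set of the normalized nonnegative PSFs with $f(\cdot,\pi)=0$ (Theorem 2).
- If $f$ has an edge loop and a zero, the worst-case error during the first $cn$ steps is at least $c(\log n)^{-\nu}$, even without noise (Theorem 3). For the PSFs of the previous item, the worst-case error is therefore exactly of order $\delta^{\nu/(\nu+1)}+(\log n)^{-\nu}$ (Corollary 1).
- With reflective BCs, an edge loop can prevent size-independent convergence of GMRES on uniformly well-conditioned systems (Theorem 4).

It is well known that eigenvalues alone do not determine the behavior of GMRES [14], and that a spectrum surrounding the origin obstructs polynomial iterations [9]. Recent lower bounds for transpose-free methods are in [4, 15], and nonconvergence caused by unmatched transposes in tomography is studied in [8]. Our contribution is to show that the BCs alone create such an obstruction for actual blurring matrices, and to find its exact cost.

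Section 2 collects notation and tools. Section 3 describes the BCs and their edge operators. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 lists some remaining questions.

## 2. Notation and preliminaries

Images are real vectors indexed by $\Omega_n=\{0,\dots,n-1\}^d$, and $Y_n$ reverses every coordinate. We use the root mean square norm $\|x\|=n^{-d/2}\|x\|_2$ and its inner product. For matrices and operators, $\|\cdot\|$ is the spectral norm, and $|A|=(A^TA)^{1/2}$. We write $\iota^2=-1$, $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\operatorname{sinc}z=(\sin z)/z$. The positive constants $c,C$ may change from line to line, and never depend on $n$, $\delta$ or the data.

### 2.1. Image reconstruction and Krylov methods

A PSF is a real array $h$ supported in $\{-m,\dots,m\}^d$ for some $m\ge1$. Its generating function is $f(\theta)=\sum_jh_je^{\iota j\cdot\theta}$. Given BCs, let $A=A_n^{BC}(f)$ be the blurring matrix (see Section 3) and put $B=Y_nA$.

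**Definition 1.** Let $\nu>0$ and $0<\delta\le1$. An image $x$ and a noise vector $e$ are *$(\nu,\delta)$-admissible* if
$$
x=|A|^\nu w\ \text{ with }\|w\|\le1,\qquad \|e\|\le\delta,\qquad \|x\|_\infty,\ \|e\|_\infty\le n^{1/4}.
$$
The data are $g=Ax+e$, and the flipped right-hand side is $b=Y_ng$.

Throughout, $s$ is a fixed integer with $s\ge\nu+2$, and
$$
K=\delta^{-1/(\nu+1)},\qquad\text{so that}\qquad K\delta=K^{-\nu}=\delta^{\nu/(\nu+1)} .
$$

All iterations start from zero. The $k$th GMRES iterate minimizes $\|b-Bz\|$ over $\mathcal K_k(B,b)=\operatorname{span}\{b,\dots,B^{k-1}b\}$. By MINRES we mean the short recurrence, run whether or not $B$ is symmetric:
$$
v_1=\frac b{\|b\|},\qquad w_j=Bv_j-\beta_{j-1}v_{j-1},\qquad \alpha_j=\langle w_j,v_j\rangle,\qquad \beta_jv_{j+1}=w_j-\alpha_jv_j . \tag{1}
$$
Here $\beta_0=0$, $\beta_j\ge0$ and $\|v_{j+1}\|=1$. Its iterate is $\sum_{j\le k}y_jv_j$, where $y$ is the least squares solution of $G_ky=\|b\|e_1$ and $G_k$ is the $(k+1)\times k$ tridiagonal matrix of the coefficients.

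For $\tau>1$, the discrepancy principle stops at the first index $k_\delta$ with $\|g-Ax_{k_\delta}\|\le\tau\delta$. The benchmark is Nemirovskii's theorem: with this rule, CGLS has error $O(K^{-\nu})$ after $O(K)$ steps, for all $\delta$ [10, Chapter 7].

### 2.2. Toeplitz plus Hankel operators

For $\phi\in C(\mathbb T)$ with Fourier coefficients $\phi_j$, set $\tilde\phi(\theta)=\phi(-\theta)$ and define on $\ell^2(\mathbb N_0)$
$$
T(\phi)=(\phi_{i-j}),\qquad H(\phi)=(\phi_{i+j+1}),\qquad M(\phi)=T(\phi)+H(\phi).
$$
The operator $H(\phi)$ is compact, and $\|M(\phi)\|\le2\|\phi\|_\infty$. We use the following identities from Basor and Ehrhardt [1, Section 2]:
$$
H(\phi\psi)=T(\phi)H(\psi)+H(\phi)T(\tilde\psi),\qquad M(\phi)M(\psi)=M(\phi\psi)+H(\phi)M(\psi-\tilde\psi). \tag{2}
$$
As in [1], they imply that $M(e^u)$ is invertible for every smooth $u$. Indeed, write $u=u_-+u_0$, with $u_0$ even and $u_-$ containing only negative frequencies. The inverse is then $M(e^{-u_0})M(e^{-u_-})$.

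### 2.3. Minimal residual polynomials in the symmetric case

Given $L\ge1$ and a power series $\varphi(\lambda)=\sum\varphi_j\lambda^j$, put $[\varphi]=\sum|\varphi_j|L^j$.

Item c) below is the analogue for MINRES of Hanke's estimate for MR-II [16]. Item b) is what will allow us to leave the symmetric setting. It bounds the conditioning of the Krylov basis for as long as the residual exceeds the noise.

**Lemma 1.** Let $S$ be real symmetric with $\|S\|\le1$, and let $E_t$ be its spectral projection for $[-t,t]$. Let $1\le\tau_0<\tau_1$, and assume
$$
\|b-Sx\|\le\tau_0\delta,\qquad \|E_tx\|\le C_0t^\nu\quad\text{for all }t\ge1/K. \tag{3}
$$
Let $z_k$ be the MINRES iterates for $Sz=b$, and let $R_k=\|b-Sz_k\|$. If $k\ge1$ and $R_{k-1}>\tau_1\delta$, then

a) $k\le CK$;

b) $[q]\le e^{CK}\|Sq(S)b\|$ for every real polynomial $q$ of degree less than $k$;

c) $\|z_k-x\|\le CK(R_k+\delta)$.

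Item c) also holds for $k=0$. The constant $C$ depends only on $\nu,\tau_0,\tau_1,C_0,L$.

**Proof.** Put $R=R_{k-1}$, $t=R^{1/(\nu+1)}\ge1/K$ and $\kappa=(1-\tau_0/\tau_1)/3$. Since $E_1=I$, we have $\|b\|\le C$.

*Step 1: filters.* Let $y=\gamma t$, with $0<\gamma\le1$ to be fixed. Call $\Phi$ a filter if
$$
|\Phi(\lambda)|\le(1+\kappa)\min\{1,(y/|\lambda|)^s\}\qquad(\lambda\in\mathbb R).
$$
For a filter, $|\lambda\Phi(\lambda)|\le(1+\kappa)\,y\min\{1,(t/|\lambda|)^{s-1}\}$. Split the spectrum at the points $\pm2^it$, $i\ge0$, and use (3) together with $s-1>\nu$. This gives
$$
\|\Phi(S)b\|\le(1+\kappa)(\tau_0\delta+Cyt^\nu)\le(1+\kappa)(1-3\kappa+C\gamma)R .
$$
Fix $\gamma$ with $C\gamma\le\kappa$, so that the right-hand side is at most $(1-\kappa)R$.

Every complex polynomial $p$ with $\deg p<k$ and $p(0)=1$ satisfies $\|p(S)b\|\ge R$, as one sees by taking real parts. For every such $p$ and every filter $\Phi$ we therefore have
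$$
\|(p-\Phi)(S)b\|\ge\kappa R. \tag{4}
$$

*Step 2: Items a) and b).* The filter $\Phi(\lambda)=\operatorname{sinc}^s(\lambda/y)$ is the Fourier transform of a probability measure on $[-s/y,s/y]$. Hence $|\Phi^{(j)}|\le(C_1K)^j$ on $\mathbb R$, with $C_1=s/\gamma$.

Let $\omega$ be a monic polynomial of degree $j<k$ with real roots. Let $p$ be the Hermite interpolant of $\Phi$ at the roots of $\lambda\omega(\lambda)$. Then $\deg p\le j$ and $p(0)=1$. The interpolation remainder formula and (4) yield
$$
\kappa\delta\le\frac{(C_1K)^{j+1}}{(j+1)!}\,\|S\omega(S)b\|\le e^{C_1K}\|S\omega(S)b\|. \tag{5}
$$
For $\omega=\lambda^{k-1}$ we get $k!\le CK^{\nu+1}(C_1K)^k$. Since $k!\ge(k/e)^k$, Item a) follows.

By (5), the spectral measure of $Sb$ has at least $k$ atoms. Its monic orthogonal polynomials $\omega_0,\dots,\omega_{k-1}$ have their roots in $[-1,1]$, so $[\omega_j]\le(L+1)^j$. If $q=\sum a_j\omega_j$, orthogonality and (5) give $|a_j|\le e^{CK}\|Sq(S)b\|$. Together with Item a), this proves Item b).

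*Step 3: a bound near the origin.* We claim that there is a constant $\gamma_1\in(0,1]$ such that
$$
R\,|q(z)|\le C\min\{\|q(S)b\|,\ t^{-1}\|Sq(S)b\|\} \tag{6}
$$
for all real $q$ of degree less than $k$ and all complex $z$ with $|z|\le\gamma_1t$.

We may assume that $\operatorname{Im}z\ge0$ and $q(z)\ne0$. Put $\zeta_l=z+\iota ly/(2s)$ for $l=1,\dots,s$, and
$$
\Phi(\lambda)=\prod_{l=1}^s\frac1{1-\lambda/\zeta_l}=\sum_{l=1}^s\frac{a_l}{1-\lambda/\zeta_l}.
$$
For real $\lambda$ we have $|\zeta_l-\lambda|\ge\operatorname{Im}\zeta_l\cdot\max\{1,|\lambda|/|\zeta_l|\}$. If $\gamma_1$ is small, then $|\zeta_l|\le y$ and $\prod_l|\zeta_l|/\operatorname{Im}\zeta_l\le1+\kappa$, so $\Phi$ is a filter. Moreover $\sum a_l=1$ and $|a_l|\le(2s)^s$.

Let $q^\sharp$ be obtained from $q$ by conjugating its roots in the upper half-plane. Then $|q^\sharp|=|q|$ on $\mathbb R$, and $|q^\sharp(\zeta_l)|\ge|q^\sharp(z)|\ge|q(z)|$. The polynomial
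$$
p(\lambda)=\sum_{l=1}^s\frac{a_l}{1-\lambda/\zeta_l}\left(1-\frac{\lambda q^\sharp(\lambda)}{\zeta_lq^\sharp(\zeta_l)}\right)
$$
has degree less than $k$, and $p(0)=1$. On $\mathbb R$ it satisfies
$$
|p(\lambda)-\Phi(\lambda)|\le\sum_l\frac{|a_l|\,|\lambda q(\lambda)|}{|q(z)|\,|\zeta_l-\lambda|}\le C\,\frac{|q(\lambda)|}{|q(z)|}\min\{1,|\lambda|/t\}.
$$
Now (6) follows from (4).

*Step 4: Item c).* Write $z_j=q_j(S)b$ and $p_j=1-\lambda q_j$. Apply (6) to $p_{k-1}$ and to $(p_{k-1}-p_k)/\lambda$. Since $R_k\le R$, we obtain $|p_k(z)|\le C$ for $|z|\le\gamma_1t$. By the maximum principle, $|q_k|\le C/t\le CK$ on the same disc.

Set $E=E_{\gamma_1/K}$. From $z_k-x=q_k(S)(b-Sx)-p_k(S)x$ and (3) we get $\|E(z_k-x)\|\le CK\delta$. On the other hand,
$$
\|(I-E)(z_k-x)\|\le CK\|S(z_k-x)\|\le CK(R_k+\delta).
$$
Both estimates also hold for $k=0$, where $q_0=0$ and $p_0=1$. $\bullet$

## 3. Reflective and anti-reflective boundary conditions

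Let $n>2m+1$. The blurring matrix is defined by $(Ax)_i=\sum_jh_jx_{i-j}$ for $i\in\Omega_n$, where $x$ is extended one coordinate at a time. At the left end the rules are
$$
x_{-j}=x_{j-1}\quad\text{(reflective, R)},\qquad x_{-j}=2x_0-x_j\quad\text{(anti-reflective, AR)},
$$
and at the right end they are mirrored. Extension by zero gives $T_n(f)$.

We put $S=Y_nT_n(f)$, which is symmetric, so that $S^2=T_n(f)^TT_n(f)$. The reblurring matrix, which belongs to the PSF $(h_{-j})$, is $A'=A_n^{BC}(\bar f)=Y_nAY_n$. Hence
$$
B^2=A'A,\qquad Bb=A'g. \tag{7}
$$
Under both BCs, $A_{il}=0$ unless $\|i-l\|_\infty\le m$. Multiplication by $A$, $A'$ or $A^T$ therefore enlarges a support by at most $m$ pixels.

**Lemma 2.** Let $\sum|h_j|\le1$. There is $L=L(d,m)\ge1$ such that, for every entire $\varphi$ and every $v$,
$$
\|\varphi(B)v-\varphi(S)v\|\le[\varphi]\,n^{-1/2}\|v\|_\infty .
$$
If $\varphi$ is even, the same bound holds with $|A|$ in place of $B$.

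**Proof.** The matrices $A$, $A^T$, $T_n(f)$ and $T_n(f)^T$ have norm at most $\Lambda=(2m+1)^d$ on $\ell^\infty$, and hence on $\ell^2$. The difference $A-T_n(f)$ has nonzero entries only in rows and columns within distance $m$ of the boundary.

By induction, $B^jv-S^jv$ is supported within distance $jm$ of the boundary. This set contains a fraction at most $2d(jm+1)/n$ of the pixels. Thus, for $j\ge1$ and a suitable $L$,
$$
\|B^jv-S^jv\|\le2\Lambda^j\sqrt{2d(jm+1)/n}\,\|v\|_\infty\le L^jn^{-1/2}\|v\|_\infty .
$$
The same argument applies to $|A|^jv-S^jv$ for even $j$. It remains to sum the series. $\bullet$

From now on $[\,\cdot\,]$ refers to this value of $L$.

For the rest of the section let $d=2$, and write $f_\xi=f(\cdot,\xi)$. Near the side $i_1=0$ and away from the other sides, $A$ and $A'$ act as operators on the half-plane $\mathbb N_0\times\mathbb Z$. The Fourier transform in $i_2$ decomposes these into operators $\mathcal A_\xi$ and $\mathcal A'_\xi$ on $\ell^2(\mathbb N_0)$.

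For reflective BCs, $\mathcal A_\xi=M(f_\xi)$ and $\mathcal A'_\xi=M(\bar f_\xi)$. So $B^2$ corresponds to the *edge operators* $X(f_\xi)$, where
$$
X(\phi)=M(\bar\phi)M(\phi)=M(|\phi|^2)+H(\bar\phi)M(\phi-\tilde\phi). \tag{8}
$$
The same operators govern the anti-reflective case. The difference $(Du)_j=u_{j+1}-u_j$ commutes with convolution, and it turns anti-reflective extensions into reflective ones. For anti-reflective BCs we thus have
$$
D\,\mathcal A'_\xi\mathcal A_\xi=X(f_\xi)\,D. \tag{9}
$$

**Definition 2.** Let $f\in C(\mathbb T^2)$ have real Fourier coefficients. We say that $f$ has an *edge loop* on a compact interval $I$ if there is a continuous $\mu:I\to\mathbb C\setminus\{0\}$ such that:

1. $\mu(\xi)$ is an isolated, algebraically simple eigenvalue of $X(f_\xi)$ for every $\xi\in I$;
2. the values of a continuous argument of $\mu$ at the two ends of $I$ differ by more than $2\pi$.

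By compactness and the perturbation theory of isolated eigenvalues [18], an edge loop persists under changes of $f$ that are uniformly small on $\mathbb T\times I$. It also persists when $f$ is multiplied by a continuous even function of $\xi$ that is positive on $I$.

**Lemma 3.** Let the generating function of a PSF have an edge loop, let the BCs be R or AR, and let $\ell\ge0$ be an integer. There are $r,c,C>0$ and, for large $n$, vectors $w_n$ with at most $C$ entries equal to one and all others zero, with the following property. If $y_n=(A^TA)^\ell w_n$ and $P$ is a real polynomial of degree at most $cn$, then $P(B^2)y_n$ is supported in $\{i_1<n/16\}$ and
$$
\max_{|z|\le r^2}|P(z)|\le C\,\|B^2P(B^2)y_n\|_2 . \tag{10}
$$

**Proof.** The family $X(f_\xi)$ is analytic in $\xi$. Hence $\mu$ is smooth, and $X(f_\xi)^*$ has a continuous family of unit eigenvectors $\psi_\xi$ for the eigenvalues $\overline{\mu(\xi)}$. In the anti-reflective case replace $\psi_\xi$ by the normalization of $D^*\psi_\xi$, which is nonzero because $D^*$ is injective. By (9), in both cases
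$$
(\mathcal A'_\xi\mathcal A_\xi)^*\psi_\xi=\overline{\mu(\xi)}\,\psi_\xi .
$$

Since $\mu(\xi)\neq0$, the vector $\psi_\xi$ lies in the range of $\mathcal A_\xi^*$. It is therefore orthogonal to $\ker\mathcal A_\xi$, and $(\mathcal A_\xi^*\mathcal A_\xi)^\ell\psi_\xi\ne0$. By compactness there is an integer $N$ with
$$
\sum_{j<N}\big|\big((\mathcal A_\xi^*\mathcal A_\xi)^\ell\psi_\xi\big)_j\big|^2\ge c\qquad(\xi\in I).
$$

Let $w_n$ be the indicator of the pixels $(j,\lfloor(j+1)n/(N+1)\rfloor)$, $0\le j<N$. For $c$ small and $\deg P\le cn$, the contributions of these pixels to $B^2P(B^2)y_n$ have disjoint supports. The supports stay in $\{i_1<n/16\}$ and away from the other three sides, so each contribution can be computed on the half-plane. Apply Parseval's identity to each of them and test against $\psi_\xi$. Summing over $j$ gives
$$
\|B^2P(B^2)y_n\|_2^2\ge c\int_I|P(\mu(\xi))|^2\,d\xi. \tag{11}
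$$

Choose a subinterval at whose ends the argument of $\mu$ equals two consecutive multiples of $\pi$. The corresponding arc, followed by its complex conjugate in reverse, is a closed piecewise smooth curve. This curve avoids a disc $|z|\le2r^2$ and has winding number $\pm1$ around it. Since $|P(\bar\mu)|=|P(\mu)|$, Cauchy's formula and (11) give (10). $\bullet$

## 4. Main results: regularization down to the logarithmic threshold

**Theorem 1.** Let $d\ge1$, $\nu>0$ and $\tau>1$. Let $h$ be a PSF with $\sum|h_j|\le1$, and let the BCs be R or AR. There are $c,C>0$, depending only on $d,m,\nu,\tau$, such that the following holds for every $(\nu,\delta)$-admissible pair whenever
$$
\delta^{-1/(\nu+1)}\le c\log n. \tag{12}
$$

a) GMRES and MINRES, applied to $Bz=b$, both meet the discrepancy principle, and
$$
k_\delta\le C\delta^{-1/(\nu+1)},\qquad \|x_{k_\delta}-x\|\le C\delta^{\nu/(\nu+1)}.
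$$

b) Up to the larger of the two stopping indices, their iterates differ in norm by at most $n^{-1/8}$.

For zero or periodic BCs, Item a) holds without (12).

**Proof.** For zero or periodic BCs, $B$ is symmetric and $|B|=|A|$. Lemma 1 then applies directly to $B$, with $\tau_0=1$ and $\tau_1=\tau$.

For the other BCs, fix $1<\tau_0<\tau_1<\tau$. Call a quantity *negligible* if it is at most $e^{CK}n^{-1/4}$, with $C$ independent of the constant $c$ in (12). Since $n\ge e^{K/c}$, for small $c$ each negligible quantity below is at most $n^{-1/8}$. This in turn is at most any prescribed multiple of $\delta$. Note that $\|b\|_\infty\le Cn^{1/4}$.

*Step 1: the hypotheses of Lemma 1.* By Lemma 2, $\|(B-S)x\|$ is negligible. Hence $\|b-Sx\|\le\tau_0\delta$.

For $t\ge1/K$, let $\varphi(\lambda)=\operatorname{sinc}^s(\lambda/t)$. Then $[\varphi]\le e^{sLK}$ and $|\lambda|^\nu|\varphi(\lambda)|\le t^\nu$, while $\varphi\ge\sin^s1$ on $[-t,t]$. By Lemma 2 and the source condition,
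$$
(\sin^s1)\,\|E_tx\|\le\|\varphi(S)x\|\le\|\varphi(|A|)x\|+e^{sLK}n^{-1/4}\le2t^\nu .
$$
Thus (3) holds.

Let $z_k$ and $R_k$ be as in Lemma 1, and let $k_*$ be the first index with $R_{k_*}\le\tau_1\delta$. Then $k_*\le CK$. We show that $\|x_k-z_k\|$ is negligible for $1\le k\le k_*$, for both methods.

*Step 2: GMRES.* Give the real polynomials of degree less than $k$ the norm $\|q\|_*=\|Sq(S)b\|$. By Lemma 1 b), $[q]\le e^{CK}\|q\|_*$.

The map $U:q\mapsto Sq(S)b$ is an isometry. By Lemma 2, the map $\hat U:q\mapsto Bq(B)b$ is at negligible distance from $U$. The polynomials of the two iterations are
$$
q_k=U^*b,\qquad \hat q_k=(\hat U^*\hat U)^{-1}\hat U^*b.
$$
Therefore $\|\hat q_k-q_k\|_*$ and $[\hat q_k-q_k]$ are negligible, while $[q_k]$ and $[\hat q_k]$ are at most $e^{CK}$. Again by Lemma 2,
$$
\|x_k-z_k\|\le\|\hat q_k(B)b-\hat q_k(S)b\|+[\hat q_k-q_k]\,\|b\|
$$
is negligible.

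*Step 3: MINRES.* Let $v_j,\alpha_j,\beta_j,G_k$ be produced by (1) with $S$ in place of $B$, and mark by hats the quantities produced with $B$. We draw three consequences from Lemma 1 b).

- For $j\le k$ we have $v_j=q(S)b$ with $\|q\|_*\le1$. Hence $\|v_j\|_\infty\le e^{CK}n^{1/4}$, and $\varepsilon=\max_{j\le k}\|(B-S)v_j\|$ is negligible.
- We have $\|b\|\beta_1\cdots\beta_{k-1}=\|q(S)b\|$ for a monic $q$ of degree $k-1$. Hence $\beta_1\cdots\beta_{k-1}\ge e^{-CK}$, while every $\beta_j\le1$.
- The smallest singular value of $G_k$ equals $\min_q\|q\|_*/\|q(S)b\|$, and so is at least $e^{-CK}$.

Put $\eta_j=\varepsilon+\max_{i\le j}(\|\hat v_i-v_i\|+|\hat\beta_{i-1}-\beta_{i-1}|)$, so that $\eta_1=\varepsilon$. One step of (1) gives
$$
|\hat\alpha_j-\alpha_j|+\|\hat\beta_j\hat v_{j+1}-\beta_jv_{j+1}\|\le C\eta_j .
$$
After normalization, $\eta_{j+1}\le C\eta_j/\beta_j$. By induction, $\eta_j/\beta_j$ is negligible for $j<k$. In particular $\hat\beta_j>0$ for $j<k$, so the recurrence does not break down.

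It follows that $\eta_k$ and $\|\hat G_k-G_k\|$ are negligible. By the singular value bound, so is the difference of the two least squares solutions, whose norms are at most $e^{CK}$. Hence $\|x_k-z_k\|$ is negligible.

*Step 4: conclusion.* Since $\|z_k\|_\infty\le[q_k]\|b\|_\infty$, Lemma 2 shows that
$$
\big|\,\|b-Bx_k\|-R_k\,\big|\le\|B\|\,\|x_k-z_k\|+\|(B-S)z_k\|
$$
is negligible for $k\le k_*$. Thus $k_\delta\le k_*$ and $R_{k_\delta}\le2\tau\delta$, for either method. Lemma 1 c) gives Item a). Item b) follows because both iterates are at negligible distance from $z_k$. $\bullet$

**Remark 1.** Item b) gives an asymptotic explanation of the overlap of the GMRES and MINRES error curves reported in [12]. No symmetry or sign condition on the PSF is needed, and the noise need not be random.

## 5. Main results: the logarithmic barrier

In this section $d=2$.

### 5.1. Existence of edge loops

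Let $\mathcal P$ be the set of finitely supported PSFs with
$$
h_j\ge0,\qquad \sum_jh_j=1,\qquad f(\cdot,\pi)\equiv0,
$$
equipped with the $\ell^1$ distance. The last condition holds, for instance, whenever the blur includes an average over two adjacent pixels in the second direction.

**Theorem 2.**

a) Let $a\ge0$ be smooth and even on $\mathbb T^2$, and positive on $\mathbb T\times I$ for a nondegenerate compact interval $I\subset(0,\pi)$. There is a smooth, odd, real function $\Theta$ on $\mathbb T^2$ such that $ae^{\iota\Theta}$ has an edge loop on $I$.

b) The PSFs with an edge loop form an open and dense subset of $\mathcal P$.

Informally, we insert a unimodular factor that traps a wave at the boundary. The reflection exchanges its frequencies $\pm\theta_0$. As a result, $A'A$ multiplies it by a multiple of $f_\xi(\theta_0)\overline{f_\xi(-\theta_0)}$ instead of $|f_\xi(\theta_0)|^2$, and this number can have any argument.

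**Proof.** For Item a), put $\theta_0=\pi/2$ and $\omega=2\pi/|I|$. For $\xi\in I$ let
$$
\phi(\theta)=a(\theta,\xi)e^{\iota\omega\xi\sin\theta},\qquad\phi_\pm=\phi(\pm\theta_0).
$$
The argument of $\phi_+\bar\phi_-$ increases by $4\pi$ along $I$.

By Section 2.2, $X(\phi)$ is invertible. By compactness there is a disc $\Delta=\{|z|\le r_0\}$ that avoids both the spectrum of $X(\phi)$ and the number $|\phi_-|^2$, for every $\xi\in I$. Choose $\sigma\in(0,1)$ so small that $\kappa=4\sigma/(1+\sigma)^2$ satisfies $\kappa\|a\|_\infty^2<r_0/2$.

Consider the Blaschke factors $\mathfrak b_\varrho(\zeta)=(\varrho-\zeta)/(1-\varrho\zeta)$, and set
$$
\alpha(\theta)=\mathfrak b_{\varrho_1}(e^{\iota(\theta-\theta_0)}),\qquad\beta(\theta)=\mathfrak b_{\varrho}(e^{\iota(\theta+\theta_0)}),\qquad\psi=\phi\,\alpha\,\bar\beta .
$$
We let $\varrho_1\uparrow1$ with $1-\varrho=\sigma(1-\varrho_1)$. Then $\alpha\to1$ locally uniformly away from $\theta_0$, and $\beta\to1$ locally uniformly away from $-\theta_0$. All the terms $o(1)$ below are in norm. They are uniform in $\xi$, because the functions $\phi$ form a compact subset of $C(\mathbb T)$.

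*Step 1: a rank one perturbation.* Let $u\in\ell^2(\mathbb N_0)$ be the unit vector with entries $u_j=\sqrt{1-\varrho^2}\,(\varrho e^{\iota\theta_0})^j$. Expanding $\beta$ gives $H(\beta)=-e^{\iota\theta_0}uu^T$.

The vector $u$ tends weakly to zero, and $|\sum u_je^{\iota j\theta}|^2$ is the Poisson kernel centered at $-\theta_0$. Since Hankel operators with continuous symbols are compact,
$$
T(\bar\phi\bar\alpha)u=\bar\phi_-u+o(1),\qquad X(\phi)u=|\phi_-|^2u+o(1). \tag{13}
$$
By (2) and $H(\bar\alpha)=0$,
$$
H(\bar\psi)=T(\bar\phi\bar\alpha)H(\beta)+H(\bar\phi)T(\tilde{\bar\alpha})T(\tilde\beta).
$$
The operators $T(\tilde{\bar\alpha})T(\tilde\beta)M(\psi-\tilde\psi)$ converge strongly, together with their adjoints, to $M(\phi-\tilde\phi)$. Multiplication by the compact operator $H(\bar\phi)$ turns this into convergence in norm. As $|\psi|=|\phi|$, formula (8) gives
$$
X(\psi)=X(\phi)+uw^T+o(1),\qquad w^T=-e^{\iota\theta_0}\bar\phi_-\,u^TM(\psi-\tilde\psi), \tag{14}
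$$
and $\|w\|_2$ is bounded.

*Step 2: the value of $w^Tu$.* The Toeplitz part of $M(\psi-\tilde\psi)$ is skew-symmetric and does not contribute. With $\zeta=e^{\iota(\theta-\theta_0)}$, the Hankel part gives
$$
w^Tu=-\frac{\bar\phi_-}{2\pi}\int_{\mathbb T}(\psi-\tilde\psi)\,\frac{(1-\varrho^2)\bar\zeta}{(1-\varrho\bar\zeta)^2}\,d\theta .
$$
The modulus of the kernel is the Poisson kernel centered at $\theta_0$. Up to $o(1)$, we may therefore replace $\psi-\tilde\psi$ by $F(\zeta)=\phi_+\mathfrak b_{\varrho_1}(\zeta)-\phi_-\mathfrak b_\varrho(\zeta)$. Since $F$ is analytic in the disc,
$$
w^Tu=-\bar\phi_-(1-\varrho^2)F'(\varrho)+o(1)=\frac{(1-\varrho^2)(1-\varrho_1^2)}{(1-\varrho\varrho_1)^2}\,\phi_+\bar\phi_--|\phi_-|^2+o(1).
$$
The fraction tends to $\kappa$.

*Step 3: the eigenvalue.* By (14), the spectrum of $X_0=X(\psi)-uw^T$ eventually avoids $\Delta$. By the Weinstein–Aronszajn formula [18, Chapter IV], the spectrum of $X(\psi)$ in $\Delta$ then consists of the zeros of $1+w^T(X_0-z)^{-1}u$, with matching algebraic multiplicities. By (13) and Step 2,
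$$
1+w^T(X_0-z)^{-1}u=\frac{\kappa\phi_+\bar\phi_--z}{|\phi_-|^2-z}+o(1)\qquad\text{uniformly on }\Delta.
$$
Rouché's theorem gives exactly one eigenvalue $\mu(\xi)$ in $\Delta$. It is simple, continuous in $\xi$, and equal to $\kappa\phi_+\bar\phi_-+o(1)$. Fix $\varrho_1$ so close to one that $\mu$ does not vanish and its argument increases by more than $3\pi$.

The function $\alpha\bar\beta$ is unimodular with winding number zero. Hence $\alpha\bar\beta=e^{\iota\vartheta}$ with $\vartheta$ smooth, real and periodic. Take a smooth cutoff $\chi$, supported in $(0,\pi)$ and equal to one on $I$, and put
$$
\Theta_0(\theta,\xi)=\chi(\xi)\big(\omega\xi\sin\theta+\vartheta(\theta)\big),\qquad\Theta(\theta,\xi)=\Theta_0(\theta,\xi)-\Theta_0(-\theta,-\xi).
$$
Then $ae^{\iota\Theta}$ has real Fourier coefficients and equals $\psi$ for $\xi\in I$. This proves Item a).

For Item b), openness follows from the persistence of edge loops. We next construct one element of $\mathcal P$ with a loop. By Item a) and truncation, some trigonometric polynomial $f_1$ with real coefficients, of degree $m$ say, has an edge loop on $I$. Consider
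$$
f_2(\theta,\xi)=f_1(\theta,\xi)+N\cos^{2N}(\xi/2)\sum_{|j|\le m}e^{\iota j\theta}.
$$
As $N\to\infty$, the added term tends uniformly to zero on $\mathbb T\times I$. Its coefficients are nonnegative. For $|j_1|,|j_2|\le m$ they equal $N4^{-N}\binom{2N}{N+j_2}$, which tends to infinity. For large $N$, therefore, $f_2$ has an edge loop and nonnegative coefficients. Multiplying by $\cos^2(\xi/2)$ and normalizing, we obtain the generating function $f_*$ of an element of $\mathcal P$ with an edge loop on $I$.

Now let $f$ come from any element of $\mathcal P$, let $0<\varepsilon<1$, and let $l$ be an odd positive integer. The function
$$
f_3(\theta,\xi)=(1-\varepsilon)f(\theta,\xi)+\varepsilon f_*(\theta,l\xi)
$$
comes from an element of $\mathcal P$ at distance at most $2\varepsilon$ from the given one. For $\xi=\pi+(\xi'-\pi)/l$ with $\xi'\in I$, we have $f_3(\cdot,\xi)=\varepsilon f_*(\cdot,\xi')+O(1/l)$, because $f(\cdot,\pi)=0$. Hence $f_3$ has an edge loop for large $l$. $\bullet$

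### 5.2. The lower bound

**Theorem 3.** Let the generating function $f$ of a PSF have an edge loop and vanish at some point. Let the BCs be R or AR, and let $\nu>0$. There is $c>0$ such that, for all large $n$, some image $x=|A|^\nu w$ with $\|w\|\le1$ and $\|x\|_\infty\le1$ has the following property. For the exact data $g=Ax$, every $k\le cn$ and every $z\in\mathcal K_k(B,Y_ng)$,
$$
\|x-z\|\ge c(\log n)^{-\nu},\qquad\|g-Az\|\ge c(\log n)^{-\nu-1}.
$$

**Proof.** The image consists of a faint pattern at one side and a sum of waves in the interior. The pattern forces the residual polynomial to be $O(n^2)$ on a fixed disc, and such a polynomial cannot damp all the waves.

*Step 1: the image.* Take $r$, $w_n$ and $y_n$ from Lemma 3 with $\ell=s$. We may assume $r\le\max|f|$. Put
$$
J=\lceil5\log n\rceil,\qquad t=r/(2J).
$$
Since $f$ has a zero, there are points $\theta^{(j)}$ with $|f(\theta^{(j)})|=jt$ for $j=1,\dots,J$.

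Fix a smooth nonzero function $0\le\chi\le1$ supported in $(1/4,3/8)^2$. Let $v_j$ be the real or the imaginary part of $\big(\chi(i/n)e^{\iota i\cdot\theta^{(j)}}\big)_{i\in\Omega_n}$, whichever has the larger norm. Then $c\le\|v_j\|\le\|v_j\|_\infty\le1$.

Away from the boundary, $B^2$, $A^TA$ and $S^2$ all act as the convolution with symbol $|f|^2$. Since $\chi$ is Lipschitz,
$$
\|S^{2l}v_j-(jt)^{2l}v_j\|_\infty\le C/n\qquad(1\le l\le s+1). \tag{15}
$$
For a small constant $\gamma>0$, define $x=x'+x''$ by
$$
x'=\gamma\sum_{j=1}^J\frac{t^\nu}{j}\,(jt)^{-2s}(A^TA)^sv_j,\qquad x''=\frac{y_n}{n}.
$$
By (15), $\|x\|_\infty\le Ct^\nu\log J+C/n\le1$ for large $n$. Hölder's inequality for the spectral measure of $|A|$ gives
$$
\big\||A|^{2s-\nu}v_j\big\|\le\big\||A|^{2s}v_j\big\|^{1-\nu/(2s)}\le2(jt)^{2s-\nu}.
$$
Hence $x=|A|^\nu w$ with $\|w\|\le2\gamma\sum_jj^{-1-\nu}+Cn^{-2}$. We fix $\gamma$ so that this is at most one for large $n$.

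*Step 2: separation of the supports.* For $z\in\mathcal K_k(B,Bx)$ we can write
$$
x-z=P(B^2)x+BP_1(B^2)x,
$$
where $P$ and $P_1$ are real polynomials of degree at most $k/2$ and $P(0)=1$.

Let $k\le cn$ with $c$ small. Then $P(B^2)x''$ is supported in $\{i_1<n/16\}$. The vector $P(B^2)x'=P(S^2)x'$ is supported in $\{3n/16<i_1,i_2<7n/16\}$. Because of the flip, $BP_1(B^2)x$ is supported in $\{i_1>n/2\}$. These supports remain disjoint after one more multiplication by $A$. Therefore
$$
\|x-z\|\ge\|P(S^2)x'\|,\qquad\|g-Az\|^2\ge\|SP(S^2)x'\|^2+\|BP(B^2)x''\|^2. \tag{16}
$$
If $\|g-Az\|\ge1$, both claims hold, since $\|A\|\le C$. Otherwise $\|BP(B^2)y_n\|_2\le n^2$, and Lemma 3 gives
$$
\max_{|\zeta|\le r^2}|P(\zeta)|\le Cn^2. \tag{17}
$$

*Step 3: the interior spectral measure.* Let $\Pi_j$ be the spectral projection of $|S|$ for the interval $I_j=[jt-n^{-1/2},jt+n^{-1/2}]$. These intervals are disjoint for large $n$.

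By (15), $\|(|S|-jt)v_j\|\le C/(nt)$, and so $\|v_j-\Pi_jv_j\|\le C/(t\sqrt n)$. Since $J$ and $1/t$ are $O(\log n)$, it follows that
$$
\|\Pi_jx'-\gamma t^\nu j^{-1}v_j\|=O(n^{-1/3}).
$$
Hence $\|\Pi_jx'\|\ge ct^\nu/j$. Let $\lambda_j$ minimize $|P(\lambda^2)|$ on $I_j$, and set $\Sigma=\sum_jj^{-2}|P(\lambda_j^2)|^2$. Then
$$
\|P(S^2)x'\|^2\ge c\,t^{2\nu}\Sigma,\qquad\|SP(S^2)x'\|^2\ge c\,t^{2\nu+2}\Sigma. \tag{18}
$$

*Step 4: interpolation.* It remains to prove that $\Sigma\ge c$. We interpolate the entire function
$$
F(\zeta)=P(\zeta)\operatorname{sinc}^2\!\big(\sqrt\zeta/(8t)\big)
$$
at the nodes $\lambda_j^2$ and evaluate at zero. This gives
$$
1=\sum_{j=1}^Ja_jF(\lambda_j^2)+\mathcal R,\qquad a_j=\prod_{i\ne j}\frac{\lambda_i^2}{\lambda_i^2-\lambda_j^2}.
$$
For the exact nodes $\lambda_j=jt$ one has $|a_j|=2\binom{2J}{J+j}/\binom{2J}{J}\le2$. Moving the nodes by $n^{-1/2}$ changes $a_j$ by a factor $1+O(J/(t\sqrt n))$. Thus $|a_j|\le3$ for large $n$.

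On the circle $|\zeta|=r^2$, (17) gives $|F|\le Cn^2e^{r/(4t)}=Cn^2e^{J/2}$. Also $\lambda_j\le r/2+n^{-1/2}$. Hermite's contour formula for the remainder therefore yields
$$
|\mathcal R|\le Cn^2e^{J/2}\prod_{j=1}^J\frac{\lambda_j^2}{r^2-\lambda_j^2}\le Cn^2(\sqrt e/3)^J .
$$
This tends to zero, because $5(\log3-1/2)>2$.

Finally, $|F(\lambda_j^2)|\le Cj^{-2}|P(\lambda_j^2)|$. Hence $\sum_jj^{-2}|P(\lambda_j^2)|\ge c$, and the Cauchy–Schwarz inequality gives $\Sigma\ge c$. The theorem follows from (16) and (18). $\bullet$

**Corollary 1.** Let $h\in\mathcal P$ have an edge loop, let the BCs be R or AR, and let $\nu>0$ and $\tau>1$. Let $\hat x$ be the result of flipped GMRES or MINRES, stopped by the discrepancy principle with the noise bound $\max\{\delta,(c_0\log n)^{-\nu-1}\}$, where $c_0$ is the constant in (12). There is $c>0$ such that, for large $n$ and uniformly in $0<\delta\le1$,
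$$
\sup\|\hat x-x\|\ \asymp\ \sup\operatorname{dist}\big(x,\mathcal K_{\lfloor cn\rfloor}(B,b)\big)\ \asymp\ \delta^{\nu/(\nu+1)}+(\log n)^{-\nu}.
$$
The suprema are over all $(\nu,\delta)$-admissible pairs.

**Proof.** Theorem 1 gives the upper bound for $\hat x$. It also shows that $\hat x$ is reached in $O(\log n)$ steps, so the first supremum dominates the second. Theorem 3 gives the lower bound $c(\log n)^{-\nu}$.

The other term matters only when $t=\delta^{1/(\nu+1)}\ge1/\log n$. In that case take a wave $v$ as in Step 1 above, at a frequency where $|f|=t$. Put $x=\frac12t^{\nu-2s}(A^TA)^sv$ and $e=-Ax$. By (15) and the estimates following it, this pair is admissible and $\|x\|\ge ct^\nu$, while $b=0$. $\bullet$

**Remark 2** (The stopping index). For these PSFs the discrepancy principle is met in $O(K)$ steps when $K\le c\log n$. When $K\ge C\log n$, the residual bound of Theorem 3 shows that it can take more than $cn$ steps. CGLS with the true transpose needs only $O(K)$ steps in both ranges.

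**Remark 3** (Other methods). Theorem 3 concerns the Krylov space itself. It therefore covers restarted and range restricted GMRES on the flipped system, hybrid methods that regularize the projected problem, and flipping on the right. By (7),
$$
\mathcal K_k(A'A,A'g)\subset\mathcal K_{2k}(B,b).
$$
So it also covers the Landweber, CGLS and GMRES iterations based on reblurring.

**Remark 4** (The bound on the pixel values). Some bound of this kind is needed in Theorem 1. For a small constant $\gamma$, the image $x=\gamma ny_n$ satisfies the source condition. By Lemma 3 and Step 2 above, its distance from $\mathcal K_{\lfloor cn\rfloor}(B,Bx)$ is bounded away from zero.

### 5.3. Well-conditioned matrix-sequences

The obstruction does not come from ill-conditioning. In the next theorem the PSF may have negative entries.

**Theorem 4.** Let $a>0$ be smooth and even on $\mathbb T^2$, and let $\varepsilon>0$. There are a real, finitely supported PSF with $\||f|-a\|_\infty\le\varepsilon$ and constants $c,C>0$ such that, for all large $n$:

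a) the reflective matrix $A=A_n^R(f)$ has condition number at most $C$;

b) for some $b\ne0$, the GMRES iterates for $Bz=b$ satisfy $\|b-Bx_k\|\ge c\|b\|$ for all $k\le cn$.

**Proof.** For Item a) we use the classical localization to half-planes and quadrants; see [2, Chapter 8] for the Toeplitz case.

Let $U$ be a coordinate half-plane or quadrant of $\mathbb Z^2$. For $\varphi\in C(\mathbb T^2)$, let $A_U(\varphi)$ be reflective extension, followed by convolution and by restriction to $U$. Its norm is at most $2\|\varphi\|_\infty$. With $\Theta$ from Theorem 2 a), consider the entire family
$$
\varphi_\zeta=\exp\big(\zeta(\log a+\iota\Theta)\big),\qquad\zeta\in\mathbb C.
$$
The half-plane operators of $\varphi_\zeta$ are invertible, because their fibers are invertible by Section 2.2 and depend continuously on $\xi$.

Let $U$ be a quadrant. Choose a partition $\chi_0^2+\chi_1^2+\chi_2^2=1$ on $U$ with Lipschitz constants $O(1/N)$. We take $\chi_0$ finitely supported and, for $l=1,2$, $\chi_l$ vanishing within distance $N$ of the $l$th side.

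As $N\to\infty$, the commutators of $A_U(\varphi_\zeta)$ with the $\chi_l$ tend to zero in norm. On vectors $\chi_lu$ with $l=1,2$, the operator $A_U(\varphi_\zeta)$ agrees with a half-plane operator up to $o(1)\|u\|_2$. Both statements follow from bandedness for trigonometric polynomials, and extend to continuous symbols by density. For large $N$ we conclude that
$$
\|u\|_2\le C\|A_U(\varphi_\zeta)u\|_2+C\|\chi_0u\|_2\qquad(u\in\ell^2(U)).
$$
Hence $A_U(\varphi_\zeta)$ is semi-Fredholm for every $\zeta$. It is the identity at $\zeta=0$, so by constancy of the index [18] it is always Fredholm of index zero.

An analytic Fredholm family on $\mathbb C$ that is invertible at one point is invertible outside a discrete set [13, Chapter XI]. We can therefore choose a real $\zeta$ close to one for which all four quadrant operators are invertible. Then choose a trigonometric polynomial $f$ with real coefficients close to $\varphi_\zeta$. If both approximations are close enough, $f$ has an edge loop, has invertible quadrant operators, and satisfies $\||f|-a\|_\infty\le\varepsilon$.

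On $\Omega_n$ take a partition $\sum_{l=1}^4\chi_l^2=1$ with Lipschitz constants $O(1/n)$, where $\chi_l$ vanishes within distance $n/4$ of the two sides not containing the $l$th corner. On $\chi_lu$, the matrix $A$ acts as a quadrant operator. Thus
$$
\|u\|^2=\sum_l\|\chi_lu\|^2\le C\sum_l\|A\chi_lu\|^2\le C\|Au\|^2+Cn^{-2}\|u\|^2,
$$
which proves Item a).

For Item b), take $b=w_n$ from Lemma 3 with $\ell=0$. The residual has the form $P(B^2)b+BP_1(B^2)b$ with $P(0)=1$. For $k\le cn$, these two terms are supported near opposite sides. By (10),
$$
\|b-Bx_k\|_2\ge\|P(B^2)b\|_2\ge c,
$$
while $\|b\|_2\le C$. $\bullet$

**Remark 5** (The spectral symbol does not decide convergence). Take $a\equiv1$ and $\varepsilon<1/3$. By [12, Theorem 4], the flipped sequence has spectral symbol $\pm|f|$, which lies within $\varepsilon$ of $\pm1$. This is the configuration that the preconditioners of [20, 22] aim to produce. For the same PSF with periodic BCs we have $\|I-B^2\|\le3\varepsilon$, so every two steps multiply the residual norm by at most $3\varepsilon$. With reflective BCs, GMRES needs more than $cn$ steps to reach a fixed tolerance.

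## 6. Conclusions

For a fixed, finitely supported PSF and admissible data, flipped GMRES and MINRES with reflective or anti-reflective BCs regularize at the optimal order down to noise levels of order $(\log n)^{-\nu-1}$. In two dimensions, and within $cn$ iterations, this range cannot be extended for an open and dense subset of $\mathcal P$. The obstruction is created by the phase of $f$, through the edge operators (8), whereas the spectral symbol depends only on the modulus.

The lower bounds are asymptotic worst-case statements, with constants that depend on the PSF. They do not contradict the good restorations obtained at one percent noise in [5, 12]. The following questions remain open:

- whether the absence of spectrum surrounding the origin, for the edge operators of all sides, allows (12) to be replaced by a polynomial condition on $n$;
- which measured PSFs have edge loops, and how large the loops are;
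- whether a preconditioner acting only near the boundary can remove an edge loop.
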